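# The Invisible Hand Needs a Memory: Surplus Extraction in Principal-Agent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a principal-agent Markov decision process, moral hazard and limited liability force the principal to leave part of the surplus to a far-sighted agent. We ask what share she can always keep, and how that share depends on what her contract remembers. With $A$ actions and horizon $H$, some history-dependent contract earns at least $1/(2(A-1)H+2)$ of the first-best surplus, whatever the number of states. This is tight within a factor of two. For the Markov contracts of contractual reinforcement learning, the worst-case share is $A^{-\Theta(H)}$, with or without lotteries. Forgetting the past can therefore cost an exponential factor, both in profit and in realized welfare. A counter of $O(\log(AH))$ bits restores an inverse-polynomial share.

## 1 Introduction

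> *"The workmen desire to get as much, the masters to give as little as possible."*
> — Adam Smith, *The Wealth of Nations*, 1776.

A platform that pays creators for outcomes cannot simply reimburse their effort. A creator can shirk and hope to be lucky, so he must be left a rent. That rent may absorb nearly all the value of a worthwhile project, and then the platform will not commission it. In a single interaction the damage is well understood: against an agent with $A$ actions, the principal can always keep a $1/A$ share of the first-best surplus, and in general no more [4].

Wu, Chen, Wang, Wang and Xu [10] move this problem into a Markov decision process (MDP). Their principal uses *Markov* contracts, which pay according to the current step and transition, and her value splits into surplus minus rent. Their regret bounds compare a learner with the best such contract. How good is that benchmark? The agent now has exponentially many policies, so the one-step guarantee says very little.

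**Contributions.** We study the worst-case ratio of first-best surplus to optimal profit for three classes of contracts (Table 1). The conceptual finding is that the loss from moral hazard *adds* over the steps when the contract remembers the past, and can *multiply* when it does not.

On the technical side, Section 3 extends the one-step argument to Markov contracts (Theorem 1). A random shift then shows that a small counter gives a polynomial ratio (Theorem 2). Section 4 contains the two main results. Theorem 3 determines the history-dependent ratio within a factor of two, using an averaging inequality that passes through backward induction without multiplicative loss. Theorem 4 builds an MDP with $O(H)$ states in which every Markov contract earns an exponentially small share.

**Table 1:** Worst-case ratio of first-best surplus to profit, over any number of states.

| Contracts | Lower bound | Upper bound |
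|---|---|---|
| Markov | $\frac13A^{\lfloor (H-1)/7\rfloor}$, Theorem 4 | $A^H$, Theorem 1 |
| Counter with $A^4H^2$ values | $(A-1)H+1$, Theorem 3 | $A^4H^2$, Theorem 2 |
| History-dependent | $(A-1)H+1$, Theorem 3 | $2(A-1)H+2$, Theorem 3 |

**Related Work.** Balmaceda et al. [2] bound the welfare loss from static moral hazard in terms of the number of effort levels. Dütting, Roughgarden and Talgam-Cohen [4] obtain the $1/A$ share with linear contracts. Our ladders extend their telescoping argument, and our linear lower bound chains together geometric instances like theirs. Ezra et al. [5] compare linear and general contracts for sequential actions. The closest multi-step bound we know is due to Zhang and Fang [11], who prove a ratio of $O(SA^2)$ for two stages and $S$ intermediate states by counting breakpoints of linear contracts. Iterating that count gives $(SA)^{O(H)}$.

Bollini et al. [3] show that history-dependent contracts can strictly beat Markov ones. They also show that the best Markov contract is NP-hard to approximate within some constant, while the best history-dependent one can be approximated efficiently. To our knowledge, the worst-case size of this gap was unknown, as was any polynomial bound on the surplus ratio for general $H$.

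We borrow several tools: promised utilities [9], shifting [6], and potential-based shaping [8]. The idea of generating exponentially many scales from a short recursion of sums and minima comes from the long central paths of Allamigeon et al. [1].

## 2 Problem Formulation

### 2.1 The Principal-Agent Markov Decision Process

A principal-agent MDP (PAMDP) has $S$ states, $A\ge2$ actions, horizon $H$ and initial distribution $P_0$. At step $h$ in state $s$, the principal announces a payment rule $x\in\mathbb R_+^{S}$. The agent picks an action $a$ at cost $c_h(s,a)\in[0,1]$, and the next state $s'$ is drawn from $P_h(s,a)$. The principal collects $\iota_h(s,s')\in[0,1]$ and pays $x(s')$. Both parties know the model. As in [3, 4], the agent always has a free option.

**Assumption 1 (Free Action).** $\min_a c_h(s,a)=0$ for all $h,s$.

The principal commits in advance to a *contract*, which selects the payment rules. It may use finitely supported public lotteries, drawn before the agent acts. It cannot condition on his actions.

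- A *history-dependent* contract may use all past states and draws.
- A *Markov* contract uses only $(h,s_h)$ and a fresh independent draw. Without lotteries, these are the contract policies of [10].
- A *$K$-counter* contract may also use a counter $k_h\in[K]$. Here $k_1$ is fixed, and $k_{h+1}$ is a function of $(h,s_h,k_h,s_{h+1})$.

The agent maximizes his *rent* $U$, the expected payments minus costs, and breaks ties for the principal. The *surplus* $\Sigma$ is the expected rewards minus costs. The principal's *profit* is $\Sigma-U$.

Define
$$F_{h,s}(y)=\max_a\ \big[P_h(s,a)\cdot y-c_h(s,a)\big],$$
and call any maximizer *optimal at $y$*. The map $F_{h,s}$ is monotone with $F_{h,s}(0)=0$, and each action is optimal on a closed convex set. Facing a rule $x$ and a vector $U'$ of continuation rents, the agent takes an action optimal at $x+U'$ and obtains $F_{h,s}(x+U')$.

### 2.2 The Surplus Ratio

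The first-best surplus is $W=P_0\cdot W_1$, where $W_{H+1}=0$ and $W_h(s)=F_{h,s}(\iota_h(s,\cdot)+W_{h+1})$. Let $V_{\rm Mkv}$, $V_K$ and $V_{\rm hist}$ be the suprema of the profit over the three classes.

**Definition 1 (Surplus Ratio).** The ratio $\rho_{\rm Mkv}(A,H)$ is the supremum of $W/V_{\rm Mkv}$ over all PAMDPs with $A$ actions, horizon $H$ and $W>0$. The ratios $\rho_K$ and $\rho_{\rm hist}$ are defined likewise.

Our upper bounds use no lotteries and our lower bounds allow them, so every theorem holds under either convention. Commitment does matter. The Bellman recursion of [10] chooses the best rule at each state in turn, which is the subgame-perfect solution and can differ from the commitment optimum [3, 7]. Its surplus ratio is infinite.

**Example 1.** At step 1, the agent quits for free or spends $0.6$ to enter a project. At step 2, a free action succeeds with probability $1/2$, and an action of cost $0.3$ succeeds surely. Success has reward $1$, so $W=0.1$. At step 2 the recursion prefers the free action (profit $0.5$) to the costly one (profit $0.4$). It then declines to fund entry and earns $0$. The Markov contract paying $0.3$ on entry and $0.6$ on success earns all of $W$.

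## 3 Warm-up: Extracting Surplus with Ladders

### 3.1 Ladders of Markov Contracts

Picture a contract as the interval from its rent to its surplus. The length of this interval is its profit. If $K$ such intervals cover $[0,W]$, one of them has length at least $W/K$.

**Definition 2 (Ladder).** A *$K$-ladder* at $(h,s)$ consists of numbers $0=b^0\le\dots\le b^K=W_h(s)$ and $K$ *rungs*. Rung $k$ is a contract starting at $(h,s)$, together with a best response, whose rent is $b^{k-1}$ and whose surplus is at least $b^k$.

Suppose every state $i$ has a $K$-ladder $(b_i^k)_k$ at step $h+1$, and fix $(h,s)$. For integers $k$, put
$$\beta_i(k)=\begin{cases}0,&k\le0,\\ b_i^k,&0<k<K,\\ \iota_h(s,i)+W_{h+1}(i),&k\ge K.\end{cases}$$
Given *delays* $d\in\{0,\dots,m\}^S$, let $\Gamma_d$ be the polygonal path through the points $y(k)=(\beta_i(k-d_i))_i$ for $k=0,\dots,K+m$.

**Lemma 1.** *Suppose the edges of $\Gamma_d$ can be cut into $N$ segments in total, possibly degenerate, so that on each segment one action is optimal throughout. Then $(h,s)$ has an $N$-ladder. A rung coming from edge $k$ offers one payment rule and continues at state $i$ with rung $k-d_i$, clipped to $[K]$.*

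Every edge can be cut into $A$ such segments. With no delays, the continuation does not depend on the current state, and the resulting contracts are Markov.

**Theorem 1.** $\rho_{\rm Mkv}(A,H)\le A^H$.

### 3.2 A Small Counter Suffices

The factor $A$ per step arises because the agent may change his action on every edge. Delays prevent this. For a pair of actions, delay the states that the first action makes more likely by a random amount below $D$. Monotonicity then limits the expected number of preference reversals to about $K/D$, at the price of $D$ extra edges. With $D\approx\sqrt K$, the quantity $\sqrt K$ grows only additively. The contract needs to remember nothing but its current rung.

**Theorem 2.** *For $K=A^4H^2$, we have $\rho_K(A,H)\le K$.*

The proofs for this section are in Appendix A.

## 4 The Value of Memory in Contract Design

### 4.1 History-Dependent Contracts

**Theorem 3.** $(A-1)H+1\ \le\ \rho_{\rm hist}(A,H)\ \le\ 2(A-1)H+2$.

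To reach a linear bound, we let the path of continuation rents use each action only once. Whenever it would return to an action, we replace the detour by a straight segment inside that action's convex region. Such a shortcut can cross a number of rungs that grows with $S$, so counting rungs no longer works. We track the *average* profit instead.

For a history of states $v$, let $n(v)$ be the number of actions still to be taken. Let $W(v)$ be the largest attainable expectation, given $v$, of the whole trajectory's reward minus the costs still to be incurred. The empty history has $n=H$ and value $W$.

**Lemma 2.** *For every history $v$ and every $u\in[0,W(v)]$, there is a continuation contract with a best response of rent exactly $u$. It pays only at the end, an amount between zero and the trajectory's reward. Let $g_v(u)\ge0$ be the expectation of that reward minus the payment. The contracts can be chosen so that $g_v$ is piecewise affine and*
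$$\frac1{|J|}\int_J g_v(u)\,du\ \ge\ \frac{|J|}{2\,(1+\mu_v(J))}\qquad\text{for every nonempty open interval }J\subseteq(0,W(v)),\tag{4.1}$$
*where $\mu_v$ is a finitely supported nonnegative measure of mass at most $(A-1)\,n(v)$.*

The measure $\mu_v$ is a fractional count of action switches. Inequality (4.1) survives averaging over next states by Jensen's inequality, and concatenation by Cauchy–Schwarz. The factor $2$ is therefore paid once, and each step adds only $A-1$ to the mass.

Apply the lemma to the empty history with $J=((1-\varepsilon)W,W)$. This gives the following statement, whose case $\varepsilon=1$ is the upper bound of Theorem 3.

**Corollary 3.1.** *For every $\varepsilon\in(0,1]$, some contract without lotteries generates surplus at least $(1-\varepsilon)W$ and profit at least $\varepsilon W/(2(A-1)H+2)$. On no trajectory does it pay more than the principal earns.*

Appendix B.1 proves Lemma 2, and Appendix B.3 proves the lower bound.

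### 4.2 Markov Contracts

**Theorem 4.** *For all $A\ge2$ and $n\ge0$, there is a PAMDP with $A$ actions, $n+3$ states and horizon $7n+1$ in which $W>0$ and $V_{\rm Mkv}\le 3A^{-n}W$. Its only reward is for one terminal outcome.*

Prepending trivial steps gives the bound in Table 1 for every $H$.

**The Construction.** We describe the MDP by a circuit of sums and minima with a *time* input and a *unit* input. As time grows, the output counts up to $A^n$ units. The count measures how much rent the principal withholds, and we arrange that all but three units of it are destroyed as lost surplus.

Each level of the recursion runs the previous counter $A$ times, feeding it a new time $t'$ and a new unit $e'$. Both are read from a single state $p$. A Markov contract must treat $p$ in the same way whether the agent arrives through $t'$ or through $e'$, and this keeps the two inputs synchronized. Appendices B.2 and B.4 give the details.

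**Corollary 4.1.** *The supremum of $V_{\rm hist}/V_{\rm Mkv}$ lies between $A^{\lfloor(H-1)/7\rfloor}/(6AH)$ and $A^H$.*

**Corollary 4.2.** *Among contracts without lotteries, every optimal history-dependent contract generates surplus at least $W/(2AH)$. There is a PAMDP of horizon $7n+2$ in which every optimal Markov contract generates surplus at most $6A^{-n}W$.*

Linear contracts, which pay a fixed share of every reward, are Markov. Thus they too can lose an exponential factor, although they attain the optimal worst-case ratio when $H=1$.

**The Scale of the Hard Instances.** Our instances use extremely small numbers, and this is unavoidable (compare the reward-range bound in [4]). Let $\bar r(\alpha)\le H$ be the expected reward under the linear contract with share $\alpha$, and write $V=V_{\rm Mkv}$. The rent is convex in $\alpha$, has subgradient $\bar r(\alpha)$, and rises from $0$ to $W$. Since $(1-\alpha)\bar r(\alpha)\le V$,
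$$W=\int_0^1\bar r(\alpha)\,d\alpha\le V\big(1+\ln(H/V)\big).$$
An exponential ratio therefore requires a doubly exponentially small profit.

## 5 Conclusion

The worst-case surplus ratio of a PAMDP is $\Theta(AH)$ for history-dependent contracts and $A^{\Theta(H)}$ for Markov contracts. Logarithmically many bits of memory make it polynomial. Counter contracts are thus a natural benchmark for contractual reinforcement learning: they have polynomially many parameters and a guarantee that Markov contracts lack.

We leave open the factor of two in Theorem 3 and the constant in the Markov exponent. We also do not know the Markov ratio for a bounded number of states, or whether a constant number of bits gives a polynomial ratio.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2018.

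[2] F. Balmaceda, S. Balseiro, J. Correa, N. Stier-Moses. Bounds on the welfare loss from moral hazard with limited liability. *Games and Economic Behavior* 95, 2016.

[3] M. Bollini, F. Bacchiocchi, M. Castiglioni, A. Marchesi, N. Gatti. Contracting with a reinforcement learning agent by playing trick or treat. arXiv:2410.13520, 2024.

[4] P. Dütting, T. Roughgarden, I. Talgam-Cohen. Simple versus optimal contracts. *EC*, 2019.

[5] T. Ezra, M. Feldman, M. Schlesinger. Contract design for sequential actions. arXiv:2403.09545, 2024.

[6] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

[7] D. Ivanov, P. Dütting, I. Talgam-Cohen, T. Wang, D. Parkes. Principal-agent reinforcement learning: Orchestrating AI agents with contracts. arXiv:2407.18074, 2024.

[8] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

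[9] S. Spear, S. Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies*, 1987.

[10] J. Wu, S. Chen, M. Wang, H. Wang, H. Xu. Contractual reinforcement learning: Pulling arms with invisible hands. arXiv:2407.01458, 2024.

[11] Y. Zhang, Z. Fang. The power of information for intermediate states in contract design. arXiv:2604.15636, 2026.

## A Proofs in Section 3

Ties favor the principal. To bound a contract's profit from below, it is therefore enough to exhibit one best response.

### A.1 Ladders and Markov Contracts

*Proof of Lemma 1.* Let $0=y^0\le\dots\le y^N=\iota_h(s,\cdot)+W_{h+1}$ be the endpoints of the segments, and set $b^j=F_{h,s}(y^j)$. These numbers are nondecreasing and run from $0$ to $W_h(s)$.

Suppose segment $j$ lies on edge $k$ and action $a$ is optimal on it. At state $i$, continue with rung $k-d_i$ clipped to $[K]$. Whether or not clipping occurs, its rent $U_i$ and surplus $\Sigma_i$ satisfy
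$$U_i\le\beta_i(k-1-d_i)\le y_i^{j-1},\qquad \iota_h(s,i)+\Sigma_i\ge\beta_i(k-d_i)\ge y_i^j.$$
Offer the rule $x=y^{j-1}-U\ge0$. Then $a$ is a best response and the rent is $b^{j-1}$. The surplus is at least $P_h(s,a)\cdot y^j-c_h(s,a)=b^j$. ∎

If all states have $K$-ladders at step 1, the profits of the rungs at $s$ sum to at least $W_1(s)$. Averaging over $P_0$, some single index $k$, used at every initial state, earns at least $W/K$.

*Proof of Theorem 1.* Start with the trivial 1-ladder at step $H+1$. Apply Lemma 1 with $m=0$, cutting every edge into exactly $A$ segments. This is possible because each action is optimal on a convex set.

For $j\in[A]$, rung $(k-1)A+j$ continues with rung $k$, whatever the current and next states. By induction, the rungs with a given index at step $h$ form a single Markov contract. At step 1 there are $A^H$ rungs. ∎

### A.2 Random Delays

*Proof of Theorem 2.* Let $E=\binom A2$. We show that $K$-ladders at step $h+1$ give ladders with at most $(\sqrt K+2E)^2$ rungs at step $h$.

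Fix $s$ and let $D=\lceil\sqrt K\rceil$. For each pair $\nu=(a,a')$ with $a<a'$, define
$$\phi_\nu(y)=[P_h(s,a)-P_h(s,a')]\cdot y-c_h(s,a)+c_h(s,a').$$
Let $I_\nu$ be the set of coordinates whose coefficient in $\phi_\nu$ is positive. Draw independent uniform $\delta_\nu\in\{0,\dots,D-1\}$, and set $d_i=\sum_{\nu:\,i\in I_\nu}\delta_\nu$. With $m=E(D-1)$, the path $\Gamma_d$ has $L=K+E(D-1)$ edges.

Say that $\nu$ *crosses* an edge if $\phi_\nu$ has strictly opposite signs at its ends. For each crossing, cut the edge at the zero of $\phi_\nu$. No $\phi_\nu$ takes both signs on a resulting segment, so an action optimal at its midpoint is optimal throughout.

Fix $\nu$ and condition on the other draws. Then
$$\phi_\nu(y(k))=X(k-\delta_\nu)-Y(k),$$
where $X$ and $Y$ are nondecreasing and do not depend on $\delta_\nu$. If $\nu$ crosses edge $k$, in either direction, then $j=k-\delta_\nu$ satisfies
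$$X(j-1)<Y(k)\quad\text{and}\quad X(j)>Y(k-1).$$
Two such pairs $(j,k)$ and $(j',k')$ cannot have $j<j'$ and $k>k'$, since that would give
$$X(j)>Y(k-1)\ge Y(k')>X(j'-1)\ge X(j).$$
Distinct pairs therefore have distinct sums $j+k\in[3-D,2L]$. Summed over all $D$ values of $\delta_\nu$, there are at most $2L+D$ crossings. The expected number of segments is thus at most
$$L+E\Big(\frac{2L}D+1\Big)\le K+3E\sqrt K+2E^2+E\le(\sqrt K+2E)^2.$$

Fix delays that meet this bound and apply Lemma 1, padding with degenerate segments. At step 1 we obtain ladders with $(1+2EH)^2\le A^4H^2$ rungs. The rule depends only on the step, state and rung index, and the next index depends only on these and the next state. Each index therefore defines a counter contract. ∎

## B Proofs in Section 4

### B.1 The Averaging Inequality

*Proof of Lemma 2.* We use backward induction on histories. If $v$ is a complete trajectory, pay $u$. Then $g_v(u)=W(v)-u$, and (4.1) holds with $\mu_v=0$.

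Otherwise, write $P(a)$, $c(a)$ and $F$ for the data at $v$. The empty history is treated as having one free action with distribution $P_0$. Let $W_i,g_i,\mu_i$ belong to the extension of $v$ by state $i$, so that $W(v)=F((W_i)_i)$. Let $m$ be the inductive bound on the masses of the $\mu_i$. Adding an atom at $W_i$ does not affect (4.1), so we may assume that each mass equals $m$.

**Step 1: a common clock.** Call $y\in\prod_i[0,W_i]$ a *$k$-quantile* if
$$\mu_i([0,y_i))\le k\le\mu_i([0,y_i])\quad\text{for all }i.$$
The $k$-quantiles form a box. Let $0=k_0<\dots<k_N=m$ list zero and all values of $\mu_i([0,u])$. Put $q^{-1}=0$ and
$$q_i^j=\max\{u\in[0,W_i]:\mu_i([0,u))\le k_j\}.$$
For $j<N$ we have $\mu_i([0,q_i^j])>k_j$, and hence $\mu_i([0,q_i^j])\ge k_{j+1}$. It follows that both $q^{j-1}$ and $q^j$ are $k_j$-quantiles, for $0\le j\le N$.

Joining these points gives a continuous nondecreasing path $y(\tau)$, $\tau\in[0,1]$, from $0$ to $(W_i)_i$. Each $y(\tau)$ is a $k(\tau)$-quantile, for some nondecreasing $k:[0,1]\to[0,m]$. Consequently,
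$$\mu_i\big((y_i(\tau),y_i(\tau'))\big)\le k(\tau')-k(\tau)\qquad\text{for all }i\text{ and }\tau\le\tau'.\tag{B.1}$$

**Step 2: use each action once.** Set $\tau_0=0$. While $\tau_{j-1}<1$, consider the actions optimal at $y(\tau_{j-1})$. Choose one, $a_j$, whose last time of optimality along the path is latest, and call that time $\tau_j$.

Some action is optimal along a sequence of times decreasing to $\tau_{j-1}$, and so also at $\tau_{j-1}$. Hence $\tau_j>\tau_{j-1}$. The chosen actions have distinct last times, so the process reaches $1$ within $A$ rounds, or within one round for the empty history.

Put $y^j=y(\tau_j)$ and $u_j=F(y^j)$. By convexity, $a_j$ is optimal on the whole straight segment from $y^{j-1}$ to $y^j$.

**Step 3: the contracts and the measure.** For $u=0$, use the zero contract. For $u\in(u_{j-1},u_j]$, let $\xi(u)$ be the point of segment $j$ with $F(\xi(u))=u$. It is affine in $u$. After state $i$, continue with the contract of rent $\xi_i(u)$. Then $a_j$ is a best response, the rent is $u$, and
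$$g_v(u)=\sum_iP(i\mid a_j)\,g_i(\xi_i(u)).$$

When $u_j>u_{j-1}$, define the weights
$$w_i=\frac{P(i\mid a_j)\,(y_i^j-y_i^{j-1})}{u_j-u_{j-1}}.$$
They are nonnegative and sum to one. For $T\subseteq(u_{j-1},u_j)$, set
$$\mu_v(T)=\sum_{i:\,w_i>0}w_i\,\mu_i(\xi_i(T)).$$
By (B.1), this piece has mass at most $k(\tau_j)-k(\tau_{j-1})$. Also place a unit atom at each $u_j$ lying in $(0,W(v))$. The total mass is at most $m+A-1$, and at most $m$ for the empty history.

**Step 4: the inequality.** First let $J\subseteq(u_{j-1},u_j)$. Then $P(i\mid a_j)\,|\xi_i(J)|=w_i|J|$. Drop the nonnegative terms with $w_i=0$. The inductive hypothesis and Jensen's inequality give
$$\frac1{|J|}\int_Jg_v\ \ge\ \frac{|J|}2\sum_{i:\,w_i>0}\frac{w_i}{1+\mu_i(\xi_i(J))}\ \ge\ \frac{|J|}{2(1+\mu_v(J))}.$$
A general $J$ is divided by $r-1$ of the unit atoms into intervals $J_1,\dots,J_r$ of this kind. By Cauchy–Schwarz,
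$$\int_Jg_v\ \ge\ \sum_{l=1}^r\frac{|J_l|^2}{2(1+\mu_v(J_l))}\ \ge\ \frac{|J|^2}{2\big(r+\sum_l\mu_v(J_l)\big)}=\frac{|J|^2}{2(1+\mu_v(J))}.\qquad∎$$

### B.2 From Circuits to PAMDPs

A *circuit* has two input nodes $t,e$ and a finite sequence of *gates*, the last being the output $o$. A gate $v$ has at most $A$ *options* $f_{v,a}$, each a linear form in earlier nodes with nonnegative coefficients. Its value is the minimum of its options. The output value $G(t,e)$ is monotone and positively homogeneous.

By inserting copy gates, we can arrange any circuit in layers. Layer $0$ is $\{t,e\}$, each later layer reads only the previous one, and the last layer is $\{o\}$. The *depth* is the index of the last layer, and the *width* is the size of the largest layer.

A *certificate* for option $a$ of gate $v$ is a pair $(\theta,r)$ such that $\theta f_{v,a}+r$ is an option of $v$. Here $\theta\in[0,\frac12]$ and $r$ is a linear form with nonnegative coefficients. For $z\ge0$, let
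$$Z_{v,a}(z)=\inf_{(\theta,r)}\frac{r(z)}{1-\theta}.$$
Taking $\theta=0$ shows that $Z_{v,a}(z)\le\min_bf_{v,b}(z)$.

**Definition 3 (Valuation).** A *valuation* assigns numbers $z_v,\ell_v\ge0$ to all nodes so that every gate $v$ has a probability vector $q$ with
$$z_v\le\sum_aq_aZ_{v,a}(z),\qquad \ell_v\ge\sum_aq_af_{v,a}(\ell).$$
It is *normalized* if $z_e\le1\le\ell_e$.

Valuations restrict to subcircuits. They remain valuations when $z$ and $\ell$ are multiplied by two possibly different positive constants. They also satisfy $z_v\le\min_af_{v,a}(z)$ and $\ell_v\ge\min_af_{v,a}(\ell)$, so that
$$z_o\le G(z_t,z_e),\qquad\ell_o\ge G(\ell_t,\ell_e).\tag{B.2}$$
A copy gate can only lower $z$ and raise $\ell$. A valuation of the layered circuit is therefore also a valuation of the original one.

**Lemma 3.** *Consider a circuit of depth $H$ and width $w$ with $G(0,1)=0$, and let $M\ge1$. There are a constant $\gamma>0$ and a PAMDP with horizon $H$, $A$ actions and $w+1$ states such that $W=\gamma\,G(M,1)$. In it, each Markov contract earns at most $\gamma(z_o-\ell_o)$ for some normalized valuation.*

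*Proof.* Repeat options so that each gate has exactly $A$. Multiply all coefficients of the layered circuit by some $\sigma>0$, small enough that each option has coefficient sum at most $\frac12$. Let $\omega_v\in[0,1]$ be the node values of this scaled circuit on input $(1,1/M)$. Then $\omega_o=\gamma G(M,1)$ with $\gamma=\sigma^H/M$.

The process starts at $o$ and moves toward the inputs. Its states at step $h$ are the nodes of layer $H+1-h$, together with a free absorbing state $\bot$, for which $\omega_\bot=0$. State labels are reused across steps, and unused labels behave like $\bot$.

Action $a$ at $v$ moves to each node with probability equal to its scaled coefficient in $f_{v,a}$, and to $\bot$ otherwise. Call this distribution $P_a$. The action's cost is $P_a\cdot\omega-\omega_v\in[0,1]$, so Assumption 1 holds. The only reward is $1$, for entering $t$ on the last transition.

Take any contract and best response. At a history ending in $v$, let $U$ and $\Sigma$ be the continuation rent and surplus, with the reward credited to the terminal state $t$. Put
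$$z=\omega_v-U,\qquad\ell=\omega_v-\Sigma.$$
The continuation profit is $z-\ell$. The pair $(z,\ell)$ equals $(1,0)$ at $t$ and $(1/M,1/M)$ at $e$. At $\bot$ we have $z\le0$ and $\ell=0$.

Condition on the current draw, with announced rule $x$ and chosen action $a$. Let $z^a,\ell^a$ be the conditional values. Let $z',\ell'$ be the vectors of values at the next histories, and put $\zeta=z'-x\le z'$.

Action $b$ gives the agent $\omega_v-P_b\cdot\zeta$. Hence $z^a=P_a\cdot\zeta\le P_b\cdot\zeta$ for all $b$. If $f_{v,b}=\theta f_{v,a}+r$ is a certificate, then $P_b-\theta P_a\ge0$. This includes the coordinate $\bot$, because $P_b(\bot)\ge\frac12\ge\theta$. Therefore
$$(1-\theta)z^a\le(P_b-\theta P_a)\cdot\zeta\le r(z'_+),$$
where the subscript denotes the positive part. Together with the recursion for the surplus, this gives
$$z^a\le Z_{v,a}(z'_+),\qquad \ell^a=f_{v,a}(\ell').\tag{B.3}$$
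In particular, $\ell\ge0$ at every history.

The recursion for $\ell$ holds under any action policy. Its minimum at $o$ over policies is $\gamma G(0,1)=0$, so $W=\omega_o$.

Now divide all values in layer $j$ by $\sigma^j/M$. Then (B.3) holds for the unscaled circuit, with $(z,\ell)=(M,0)$ at $t$ and $(1,1)$ at $e$.

Finally, suppose the contract is Markov. The agent's optimal actions depend only on the step, state and current rule. Choosing among them for the principal is itself a finite MDP, so the favorable best response can be taken to be Markov. Then $(z,\ell)$ depends only on the node. Averaging (B.3) over the draw shows that $(z_+,\ell)$ is a normalized valuation. ∎

### B.3 The Lower Bound for History-Dependent Contracts

*Proof of the lower bound in Theorem 3.* Fix $R\ge A$. Consider the circuit with $v_0=t$ and
$$v_j=\min_{0\le i\le A-1}\big(i\,e+R^{A-1-i}v_{j-1}\big),\qquad j=1,\dots,H.$$
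We have $G(0,1)=0$. On input $(1,1)$ the last option always attains the minimum, so $G(1,1)=(A-1)H+1$.

Use the PAMDP of Lemma 3 with $M=1$, and recall that (B.3) holds for arbitrary contracts. In unscaled units, every history ending at a copy of $e$ has $z\le1=\ell$. We claim that $z_+-\ell\le R/(R-1)$ at every history ending at some $v_j$. This is clear for $j=0$.

For $i<A-1$, option $i+1$ equals $1/R$ times option $i$, plus $(i+1-i/R)e$. This certificate gives $z^i\le i+R/(R-1)$, while $\ell^i\ge i$. For $i=A-1$, (B.3) bounds $z^i_+-\ell^i$ by the same quantity at the next history ending in $v_{j-1}$. Averaging over the draw proves the claim.

Thus $W/V_{\rm hist}\ge(1-1/R)((A-1)H+1)$. Let $R\to\infty$. ∎

### B.4 The Lower Bound for Markov Contracts

**Lemma 4.** *For every $n\ge0$, there are a number $M_n\ge1$ and a circuit $G_n$ of depth $7n+1$ and width at most $n+2$ such that:*

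1. *$G_n(t,e)\le\min\{t,A^ne\}$ for all $t,e\ge0$;*
2. *$G_n(M_n,1)=A^n$;*
3. *every normalized valuation has $z_o-\ell_o\le3-2^{-n}$.*

*Proof of Theorem 4.* Apply Lemma 3 to $G_n$ and $M_n$. Then $W=\gamma A^n$ and $V_{\rm Mkv}\le3\gamma$. ∎

*Proof of Lemma 4.* The circuit $G_0=\min\{t,e\}$ with $M_0=1$ has all three properties. Given $G_n$, put
$$K=A^n,\qquad B=A-1,\qquad R=\max\{4096,\ M_n,\ (2A)^{n+1}\},\qquad Q=R^2/4.$$
Define $G_{n+1}$ as follows, where each displayed minimum is one gate:
$$\begin{aligned}
p_4&=\min\{t,\ Q^{4B+1}e\},\\
p_m&=\min\big\{p_{m+1},\ \ Q^{mB+j}e+2^{-j}p_{m+1}\ \ (1\le j\le B)\big\},\qquad m=3,2,1,0,\\
t'&=\min\big\{p,\ \ R^ie+R^{-6i}p\ \ (1\le i\le B)\big\},\qquad\text{where }p=p_0,\\
e'&=\min\big\{R^Be,\ \ R^ie+R^{-6i-4}p\ \ (0\le i<B)\big\},\\
o'&=G_n(t',e'),\\
o&=\min\big\{iKe+R^{-i}o'\ \ (0\le i\le B)\big\}.
\end{aligned}$$
Every gate has at most $A$ options. The depth grows by seven. The width grows by one, because $e$ must be carried past the inner circuit.

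We record three implications, for $0\le i\le B$ and $e\ge1$:
$$\begin{aligned}
i=0\ \text{ or }\ p\ge R^{7i-2}\quad&\Longrightarrow\quad e'\ge R^i,\\
p\ge R^{7i+1}\quad&\Longrightarrow\quad t'\ge R^{i+1},\\
p\ge R^{7i+1}\quad&\Longrightarrow\quad o'\ge KR^i.
\end{aligned}\tag{B.4}$$
For the first, options with index at least $i$ are large enough through their $e$ term, and the others through their $p$ term. The second follows in the same way with threshold index $i+1$. The third follows from the first two, property 2 of $G_n$, and $R\ge M_n$. By (B.2) and the gate inequalities preceding it, (B.4) also holds for the $\ell$-values of any normalized valuation.

**Property 1.** We have $o\le o'\le t'\le p\le t$. Also $o'\le Ke'\le KR^Be$, so the last option gives $o\le AKe$.

**Property 2.** Let $M_{n+1}=Q^{4B+1}$. On input $(M_{n+1},1)$,
$$p\ge2^{-4B}Q^{4B+1}=Q\,(R^8/4096)^B\ge R^{7B+1}.$$
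By (B.4), $o'\ge KR^B$. The last option of $o$ is then at least $AK$, and the others are at least $RK\ge AK$. Property 1 gives equality.

**Property 3.** Fix a normalized valuation.

*Step 1: a large $z_p$ forces a large $\ell_p$.* We prove by downward induction on $m$ that
$$z_{p_m}\le2Q^{mB+1}+2Q\,\ell_{p_m}.$$
This holds for $m=4$. For $m<4$, let $f_0,\dots,f_B$ be the options of $p_m$.

If $j<B$, then $f_{j+1}-\frac12f_j$ is a nonnegative multiple of $e$ with coefficient at most $Q^{mB+j+1}$. Hence $Z_{p_m,j}(z)\le2Q^{mB+j+1}$. This bound equals $2Q^{mB+1}$ for $j=0$, and it is at most $2Qf_j(\ell)$ for $1\le j<B$. For $j=B$, the inductive hypothesis gives
$$Z_{p_m,B}(z)\le f_B(z)\le Q^{(m+1)B}+2^{-B}\big(2Q^{(m+1)B+1}+2Q\ell_{p_{m+1}}\big)\le2Qf_B(\ell).$$
Averaging over the options completes the induction.

At $m=0$ we obtain $z_p\le\frac12R^2(1+\ell_p)$. Therefore
$$z_p>R^k\ \text{ and }\ k\ge2\quad\Longrightarrow\quad\ell_p\ge R^{k-2}.\tag{B.5}$$

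*Step 2: a cap at the output gate.* Now let $f_0,\dots,f_B$ be the options of $o$. For $i<B$,
$$f_{i+1}=R^{-1}f_i+(i+1-i/R)Ke.$$
This certificate gives
$$Z_{o,i}(z)\le(i+1)K+\frac K{R-1}\le(i+1)K+1.\tag{B.6}$$
The final bound also holds for $i=B$, because $z_{o'}\le Kz_{e'}\le KR^B$.

*Step 3: every option has small profit.* It suffices to show that $\Delta_i=Z_{o,i}(z)-f_i(\ell)$ is at most $3-2^{-n-1}$ for each $i$. Since $Z_{o,i}(z)\le f_i(z)$, we always have
$$\Delta_i\le R^{-i}(z_{o'}-\ell_{o'}).$$
There are three cases.

- **The inner counter has not started: $z_p\le R^{7i}$.** Then $z_{o'}\le z_{t'}\le2R^i$, so $\Delta_i\le2$.

- **It is running: $R^{7i}<z_p\le R^{7i+3}$.** Put $Y=R^i$ and $X=(1+1/R)R^i$. The definition of $e'$ gives $z_{e'}\le X$. By (B.4), together with (B.5) when $i\ge1$, we have $\ell_{e'}\ge Y$. So $(z/X,\ell/Y)$ is a normalized valuation of the inner circuit. By (B.2) and properties 1 and 3 of $G_n$,
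$$\Delta_i\le\Big(\frac{z_{o'}}X-\frac{\ell_{o'}}Y\Big)+\frac1R\cdot\frac{z_{o'}}X\le3-2^{-n}+\frac KR\le3-2^{-n-1}.$$

- **It has finished: $z_p>R^{7i+3}$.** By (B.5), $\ell_p\ge R^{7i+1}$, and so $\ell_{o'}\ge KR^i$ by (B.4). Then $f_i(\ell)\ge(i+1)K$, and (B.6) gives $\Delta_i\le1$. ∎

### B.5 Proofs of the Corollaries

*Proof of Corollary 4.1.* Theorem 3 gives $V_{\rm hist}\ge W/(2AH)$, and Theorem 4 then gives the lower bound. Rents are nonnegative, so $V_{\rm hist}\le W$, and Theorem 1 gives the upper bound. ∎

*Proof of Corollary 4.2.* Surplus is at least profit, so the first claim follows from Theorem 3.

For the second, let $V$ be the optimal Markov profit in the instance of Theorem 4. By Theorem 1 and the construction, $0<V\le\omega_o\le\frac12$. Prepend a step with two free deterministic actions, repeated if $A>2$. One enters that instance. The other moves to $\bot$ and yields reward $2V$.

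Any Markov contract under which the agent enters earns at most $V$, whereas the zero contract earns $2V$. Every optimal Markov contract therefore induces the second action. Its surplus is $2V\le6A^{-n}W$. ∎
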